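# On the Convergence Profile of Elitist Evolutionary Computation for Large Stochastic Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how Chang's ε-greedy elitist, run against uniformly drawn challengers, settles on the optimum as the number n of solutions grows. There is no sharp threshold. On the time scale n ln n, the frequency with which the elitist is optimal rises continuously from 0 to 1 along an explicit curve, obtained by iterating a map built from the moment generating function of the noise. This gives sharp constants for the number of mistakes and the time of the last one. For a small gap Δ, the rise occurs at times of order n ln n/Δ, whereas equal allocation needs order n ln n/Δ².

**Keywords:** Evolutionary computation, elitism, stochastic combinatorial optimization, sleeping experts, large deviations

## I. INTRODUCTION

Consider maximizing $\mu_i=E_w[r(i,w)]$ over $A=\{1,\dots,n\}$ when rewards can only be sampled and $n$ is large. The ε-greedy elitist-based evolutionary computation (EC) of Chang [3] stores a running average for each solution. In every round it evaluates the current population together with the previous elitist and, apart from rare exploration, keeps the one with the highest average.

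The convergence analysis in [3] fixes $n$ and waits until every average is accurate. It therefore makes no use of a distinctive feature of the algorithm: a solution is re-evaluated for as long as it looks best. We ask what this feature does when $n$ is large. *How much of the time is the elitist optimal before all the averages are accurate?*

Random search with accumulated averages has a long history (see, e.g., Andradóttir [1]). Chia and Glynn [4] obtain limit laws for nonadaptive random search. Zhou and Spall [9] obtain rates for a search that updates its incumbent's average and uses growing challenger samples and an acceptance threshold. Both works concern a fixed continuous problem. Brandt *et al.* [2] study an incumbent facing uniform challengers among $n$ arms, but store no statistics, so their incumbent is a Markov chain. Chang's selection rule comes from Kleinberg *et al.* [7], whose regret is measured against the best *awake* expert and so does not charge for losing the optimum.

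The closest analysis is that of Li, Fan and Hong [8]. They show that greedy sampling with every solution always available succeeds with positive probability on a linear budget, because a lucky solution is corrected after few evaluations. Lemma 2.2(b) below is a form of their observation. In our setting, a lucky solution is corrected only if it is drawn and beats the incumbent. The optimum thus protects its rivals from correction, and we know of no earlier analysis of this feedback.

We solve the feedback exactly to leading order for uniform populations. Theorem 2.1 gives the limiting curve and shows that it is the worst case among problems with the given gap and noise. Theorem 2.2 evaluates the curve for small gaps.

## II. ELITIST-BASED EVOLUTIONARY COMPUTATION WITH MANY SOLUTIONS

Figure 1 gives the algorithm of [3, Fig. 1]. We index populations by the round in which they are evaluated, and give the first round a population like the others.

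> Choose $x(0)\in A$. **For** $t=1,2,\dots$:
> - Generate $S_t\in A^m$. Let $\Lambda_t$ be the set of its members and $A_t=\{x(t-1)\}\cup\Lambda_t$.
> - Sample $w^t$ independently of the past and observe $r(i,w^t)$ for $i\in A_t$. Update the evaluation counts $n_{i,t}$ and averages $\hat\mu_{i,t}$.
> - With probability $\epsilon_t$, *explore*: choose $x(t)$ uniformly in $A$. Otherwise choose $x(t)\in\arg\max_{i\in A_t}\hat\mu_{i,t}$.

Fig. 1. The ε-greedy elitist-based EC.

In round $t$, we call $x(t-1)$ the *incumbent*, the members of $\Lambda_t$ *drawn*, the members of $A_t$ *awake*, and $\hat\mu_{i,t}$ the *score* of $i$. The round is a *mistake* if $x(t)$ is not optimal. We let $n\to\infty$ under the following assumptions, with $m$, $\Delta$, $\{\epsilon_t\}$ and the noise law fixed.

**B1.** $r(i,w)=\mu_i+w_i$, where $\mu_1=\Delta>0$ and $\mu_i\le0$ for $i\ne1$. The $w_i$ are independent copies of a centered variable $W$ such that $\Pr\{W>\Delta\}>0$ and $M(\lambda)=E[e^{\lambda W}]$ is finite for all real $\lambda$.

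**B2.** Each $S_t$ is uniform on $A^m$, independently of the past, and $\epsilon_t=O(1/t)$.

**B3.** For every $\delta>0$, $\liminf_n n^{-1}|\{i:\mu_i\ge-\delta\}|>0$.

B2 describes uniform mutation with offspring replacing parents, and includes the schedule $\epsilon_t=1/t$ suggested in [3]. B3 makes 0 the upper edge of the bulk of the suboptimal values.

A given solution is drawn in a round with probability $q=1-(1-1/n)^m$. Put
$$L=\ln n,\qquad H=L/q\sim (n\ln n)/m.$$
Let $H\,P_n(t/H)$ be the number of rounds among $1,\dots,t$ with incumbent 1, and interpolate $P_n$ linearly. Then $P_n$ is nondecreasing and 1-Lipschitz. We write "w.h.p." for "with probability tending to one."

### A. Fixed-gap setting

The function $\varphi(\lambda)=e^{-\lambda\Delta}M(\lambda)$ is strictly convex, with $\varphi(0)=1$, $\varphi'(0)<0$ and $\varphi(\infty)=\infty$. Let $\lambda_0>0$ solve $\varphi(\lambda_0)=1$. For $p\in(0,1]$, let $\lambda(p)\ge\lambda_0$ solve $\varphi(\lambda(p))=1/p$. Define
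$$G(p)=pe^{-\lambda(p)\Delta},\qquad K(p)=\sum_{j\ge0}G^j(p),\qquad \Pi(s)=\max_{0\le p\le1}\{ps-K(p)\},$$
where $G(0)=0$ and $G^j$ is the $j$th iterate. Thus
$$K(p)=p+K(G(p)).\tag{1}$$

**Lemma 2.1:** $K$ is strictly convex and continuously differentiable on $[0,1]$, with $K'(0)=1$. Hence, with $s^*=K'(1)>1$, the derivative $\Pi'$ equals 0 on $[0,1]$, $(K')^{-1}$ on $[1,s^*]$, and 1 on $[s^*,\infty)$.

*Proof:* With $\lambda=\lambda(p)$ and $v=M'(\lambda)/M(\lambda)>\Delta$, differentiation gives $G'(p)=e^{-\lambda\Delta}v/(v-\Delta)$. This decreases strictly to 0 as $\lambda$ increases. So $G$ is increasing and strictly convex with $G'(0)=0$, as are its iterates $G^j$, $j\ge1$. Since $G^l(1)\le e^{-l\lambda_0\Delta}\to0$, the bounds $(G^j)'\le\prod_{l<j}G'(G^l(1))$ are summable. ■

**Theorem 2.1:** Assume B1 and B2.

(i) $P_n(s)\ge\Pi(s)-o_P(1)$, uniformly for $s$ in bounded intervals.

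(ii) If B3 also holds, then $P_n\to\Pi$ in probability, uniformly on bounded intervals.

(iii) If B3 holds and $\epsilon_t\equiv0$, then the total number $N_n$ of mistakes and the time $T_n$ of the last mistake satisfy $N_n/H\to K(1)$ and $T_n/H\to s^*$ in probability.

Informally, a suboptimal incumbent usually scores about 0. An overrated challenger then wins and is re-evaluated until its error disappears. When the incumbent is optimal, that challenger loses and keeps its inflated average, which may grow at later draws until it exceeds $\Delta$. The number of solutions that make this climb between times $uH$ and $sH$ is governed by the exponent
$$\Gamma_P(\lambda,u,s)=1-s+ue^{-\lambda\Delta}+\varphi(\lambda)\big(P(s)-P(u)\big).$$
We write $\Gamma_P(\lambda,s)=\max_{0\le u\le s}\Gamma_P(\lambda,u,s)$. Lemma 2.3 shows that the optimum is retained when the exponent is negative. Lemma 2.4 shows that it cannot be retained long enough to make the exponent positive. These two constraints determine $\Pi$.

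For the proofs, generate in advance a table of the successive rewards of each solution. Let $\bar X_i(k)$ be the average of the first $k$ entries for $i$. Let $\mathcal F_t$ contain all tables and all randomness through round $t$. The incumbent's score in round $t$ is then $\mathcal F_{t-1}$-measurable. We will use the following fact.

(∗) Given $\mathcal F_{t-1}$ and the indicator $I\{i\in\Lambda_t\}$, it is determined whether round $t$ carries the $k$th evaluation of $i$. Under this conditioning, the round explores with probability $\epsilon_t$, and by symmetry any other given solution is drawn with probability at most $m/(n-1)$.

For $\delta>0$, Chernoff's bound gives $\rho=\rho(\delta)\in(0,1)$ such that each of the events $\pm(\bar X_i(k)-\mu_i)\ge\delta$ has probability at most $\rho^k$.

**Lemma 2.2:** Fix $\delta>0$ and $0<c<C$.

(a) W.h.p., $|\bar X_i(k)-\mu_i|<\delta$ for all $i$ and all $k\ge2L/\ln(1/\rho)$.

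(b) The expected number of rounds in which some awake $i$ has $|\hat\mu_{i,t}-\mu_i|\ge\delta$ is $O(n)$.

(c) W.h.p., the first $CH$ rounds contain $O(L)$ explorations and $O(L)$ draws of solution 1, and any $HL^{-1/2}$ consecutive ones contain such a draw. Moreover, at most $L^{1/4}$ rounds in $(cH,CH]$ explore, and $|\hat\mu_{1,t}-\Delta|<\delta$ for all $t\ge cH$.

(d) W.h.p., in every round of $(cH,CH]$ that explores or draws solution 1, all awake suboptimal solutions score at most $\delta$.

(e) Under B3, the incumbent scores below $-\delta$ in only $o_P(H)$ of the first $CH$ rounds.

*Proof:* Parts (a) and (b) follow by summing $2\rho^k$ over $i$ and $k$.

For (c), the sum of the $\epsilon_t$ is $O(L)$ over $[1,CH]$ and $O(1)$ over $(cH,CH]$. The counts follow from Chernoff's and Markov's inequalities. Next cut time into $O(L^{1/2})$ windows of length about $HL^{-1/2}/3$. Each misses solution 1 with probability $e^{-\Omega(L^{1/2})}$, so w.h.p. none does. The last assertion then follows from the strong law.

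For (d), let $D_i$ count the rounds up to $\lfloor cH\rfloor$ that draw $i\ne1$. If the $k$th evaluation of $i$ comes later, then $D_i<k$. We have
$$\sum_k\Pr\{\bar X_i(k)>\delta,\ D_i<k\}\le \frac{E[\rho^{D_i}]}{1-\rho}=O(n^{-c(1-\rho)}).$$
Given $\mathcal F_{\lfloor cH\rfloor}$, fact (∗) shows that this evaluation falls in a round of the stated kind with probability $O(1/n)$. Sum over $i$.

For (e), fix an integer $l$ and put $\delta'=\delta/(4l+2)$. Suppose that none of the rounds $t-l,\dots,t$ explores or is counted in (b) for $\delta'$. Suppose also that a solution of mean at least $-\delta/2$ is drawn in one of the rounds $t-l,\dots,t-1$. Each selection loses at most $2\delta'$ in mean, so the incumbent of round $t$ scores at least $-\delta/2-(2l+1)\delta'=-\delta$. By B3, the expected fraction of rounds for which these suppositions fail is at most $(1-c')^l+o(1)$, with $c'>0$ independent of $l$. Let $l\to\infty$. ■

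**Lemma 2.3:** Fix $\lambda,\gamma,C>0$. W.h.p., the following holds for every interval $[s',s'']\subseteq[0,C]$ on which $\Gamma_{P_n}(\lambda,\cdot)\le-\gamma$. There are $O(HL^{-1/4})$ mistakes in $[s'H,s''H]$, and if $\epsilon_t\equiv0$ they all occur in its first $O(HL^{-1/2})$ rounds.

*Proof:* Write $M=M(\lambda)\ge1$. Take small $\delta\in(0,\Delta/2)$ and $\eta\in(0,1)$. Take a grid $\mathcal Y=\{\delta,\delta+\beta,\dots,\Delta-\delta\}$ with $e^{\lambda\beta}\le\rho^{-1/2}$, and put $z_y=e^{-\lambda(y-\delta)}$. Let $\kappa<1$ be the largest of $\sqrt\rho$ and those numbers $z_yM$, $y\in\mathcal Y$, that are below 1.

For a small $h>0$, chosen last, put $t_b=\lfloor(\eta/2+bh)H\rfloor$ and $s_b=t_b/H$ for $b\ge0$. Call a round *shielded* if its incumbent scores above $\delta$. Let $HR_b$ count the shielded rounds up to $t_b$, and define
$$B_b=\max_{0\le a\le b}\{s_a+M(R_b-R_a)\},\qquad e(b,y)=z_yB_b-s_b+\eta .$$
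Then $s_b\le B_b\le Ms_b$, and $B_b\ge B_a+M(R_b-R_a)$ for $a\le b$.

Call $i\notin\{1,x(t)\}$ a *$y$-threat at time $t$* if $\bar X_i(n_{i,t}+1)\ge y$. We claim that w.h.p., for all $y\in\mathcal Y$, all $b$, and all $t\le CH$ in $[t_b,t_{b+1})$,
$$\text{there are at most } n^{1+e(b,y)}\ \ y\text{-threats at time }t.\tag{2}$$

*Step 1: the history of a threat.* Suppose that Lemma 2.2(a) and (d) hold, with $c=\eta/2$, and that (2) first fails at time $t$, with indices $b,y$. Write $z=z_y$ and $\omega=zM$. Let $i$ be a $y$-threat at time $t$.

Let $\tau$ be the last round in $(t_0,t]$ in which $i$ is the incumbent, or is drawn while the round is unshielded. Define $a$ by $\tau\in(t_a,t_{a+1}]$. If there is no such round, put $\tau=t_0$ and $a=0$. Let $k=n_{i,\tau}$ and $j=n_{i,t}-k$. Then $\bar X_i(k+j+1)\ge y$, so $k,j=O(L)$ by (a).

All $j$ evaluations in $(\tau,t]$ are draws in shielded rounds. Hence the following event $\mathcal E$ occurs:

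- $i$ is drawn in at most $k$ rounds up to $t_a$;
- $i$ is drawn in at most $j$ rounds of $(t_{a+1},t_b]$, all shielded;
- $i$ is drawn in at least $j$ rounds of $(t_a,t_{b+1}]$.

We distinguish three cases. In each we choose $\theta\in(0,1]$. We let $\mathcal T$ be the table event that $\bar X_i(k+j+1)\ge y$ and that $\bar X_i(k)$ lies in the range specified by the case, and we check that
$$\Pr(\mathcal T)\le M\theta^k\omega^j.\tag{3}$$

*Case 0: $\tau=t_0$.* Take $\theta=1$. Chernoff's bound gives $\Pr(\mathcal T)\le\min(1,\omega^{k+j+1})\le\omega^j$.

*Case 1: $\tau>t_0$ and $\bar X_i(k)\le\delta$.* Take $\theta=z$. The next $j+1$ rewards sum to at least $y(j+1)+(y-\delta)k$, which has probability at most $z^k\omega^{j+1}$.

*Case 2: $\tau>t_0$ and $\bar X_i(k)>\delta$.* Let $y'$ be the largest grid point not exceeding $\min(\bar X_i(k),y)$; its value is part of the specification of $\mathcal T$. Put $\zeta=z_{y'}\ge z$ and $\theta=\kappa z/\zeta$. If $y'<y$, then $\bar X_i(k)<y'+\beta$, and independence of the increments gives
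$$\Pr(\mathcal T)\le\rho^ke^{-\lambda(y-y'-\beta)k}\omega^{j+1}\le M\theta^k\omega^j.$$
If $y'=y$, then $\Pr(\mathcal T)\le\min(\rho^k,\omega^{k+j+1})\le\kappa^k\omega^j$.

Case 2 also forces a coincidence. By (d), round $\tau$ neither explores nor draws solution 1. By the choice of $\tau$ and since $i\ne x(t)$, we have $x(\tau)\ne i$. Thus $x(\tau)$ scores at least $\bar X_i(k)>\delta$. It is not the incumbent, because the incumbent either is $i$ or scores at most $\delta$. So $x(\tau)$ was a $y'$-threat at time $\tau-1$, when (2) still held.

Consequently the following event $\mathcal D$ occurs: the $k$th evaluation of $i$ is in a round $\tau\in(t_a,t_{a+1}]$, there are at most $n^{1+e(a,y')}$ $y'$-threats at time $\tau-1$, and one of them other than $i$ is drawn in round $\tau$. In Cases 0 and 1, let $\mathcal D$ be the sure event.

We have shown that failure of (2) implies
$$\sum n^{-1-e(b,y)}I\{\mathcal E\cap\mathcal T\cap\mathcal D\}>1,\tag{4}$$
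where the sum is over the $O(nL^2)$ choices of $i,a,b,y,y',k,j$ and the case.

*Step 2: a change of measure.* Fix one such choice. Give each round $l\le t_{b+1}$ a predictable weight $g_l$ as follows. For $l\le t_a$, set $g_l=\theta$. For $l\in(t_{a+1},t_b]$, set $g_l=\omega$ if the round is shielded and $g_l=0$ otherwise. For the remaining rounds, at most $2(hH+1)$ in number, set $g_l=\max(1,\omega)$. With $0^0=1$, let
$$Y=\prod_{l\le t_{b+1}}\frac{g_l^{\,I\{i\in\Lambda_l\}}}{1+q(g_l-1)}.$$
Each factor has conditional mean one, so $Y$ is the density of a probability measure $Q$. This measure preserves the law of the tables. It also preserves the law of round $l$ given $\mathcal F_{l-1}$ and $I\{i\in\Lambda_l\}$, so (∗) holds under $Q$.

On $\mathcal E$ the numerator of $Y$ is at least $\theta^k\omega^j$. For large $n$ the denominator is at most
$$\exp\Big(q\sum_l(g_l-1)\Big)\le n^{\theta s_a+\omega(R_b-R_a)-s_b+3hM}.$$
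Since $\omega(R_b-R_a)\le z(B_b-B_a)$, we obtain
$$E\big[n^{-e(b,y)}I\{\mathcal E\cap\mathcal T\cap\mathcal D\}\big]\le\frac{n^{3hM}}{\theta^k\omega^j}\,E_Q\big[I\{\mathcal T\}\,U\big],\tag{5}$$
where $U=n^{\theta s_a-zB_a-\eta}\,Q(\mathcal D\mid\mathcal F_{t_a})$.

In Case 0, $U\le n^{-\eta/2}$. In Case 1, $U\le n^{-\eta}$. In Case 2, fact (∗) and $0<z/\zeta\le1$ give
$$Q(\mathcal D\mid\mathcal F_{t_a})\le2m\min(1,n^{e(a,y')})\le2m\,n^{(z/\zeta)e(a,y')}\le2m\,n^{zB_a-(z/\zeta)s_a+\eta},$$
so $U\le2m\,n^{-(1-\kappa)(z/\zeta)s_a}$.

In every case $U\le2m\,n^{-\gamma'}$ for large $n$, where $\gamma'=(1-\kappa)e^{-\lambda\Delta}\eta/3$ does not depend on $h$. By (3) and (5), the sum in (4) has expectation $O(L^2n^{3hM-\gamma'})$. Taking $h<\gamma'/(3M)$ proves (2).

*Step 3: retaining the optimum.* By Lemma 2.2(b), only $o_P(H)$ shielded rounds have a suboptimal incumbent. Therefore, uniformly over $b$ and $s\in[s_b,s_{b+1}]\cap[0,C]$,
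$$1+e(b,\Delta-\delta)\le\Gamma_{P_n}(\lambda,s)+(e^{2\lambda\delta}-1)MC+\eta+h+o_P(1).$$
Choose $\delta,\eta,h$ so that the three deterministic error terms sum to less than $\gamma/2$. Note that $\Gamma_{P_n}(\lambda,s)<0$ forces $s>1>s_0$. By (2), w.h.p. there is no $(\Delta-\delta)$-threat at any time in $[s'H,s''H]$.

Solution 1 scores above $\Delta-\delta$ there. So it wins each nonexploring round in which it is the incumbent and, by (d), each one in which it is drawn. Lemma 2.2(c) completes the proof. ■

**Lemma 2.4:** Assume B3. Fix $0<u<s$ and $d>0$, and put $f(\lambda)=1-s+ue^{-\lambda\Delta}+d\varphi(\lambda)$. If $\inf_{\lambda\ge0}f(\lambda)>0$, then $P_n(s)-P_n(u)\le d+o_P(1)$.

*Proof:* We may assume $d\le s-u$. Since $f'(0)<0$ and $f(\infty)=\infty$, the infimum is attained at some $\lambda>0$. Put
$$\alpha_1=ue^{-\lambda\Delta},\qquad\alpha_2=d\varphi(\lambda),\qquad v=M'(\lambda)/M(\lambda).$$
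The equation $f'(\lambda)=0$ reads
$$\alpha_2v=\Delta(\alpha_1+\alpha_2).\tag{6}$$
Let $k_1=\lfloor\alpha_1L\rfloor$ and $k_2=\lfloor\alpha_2L\rfloor$. For small $\delta>0$, let
$$l_1=\lfloor(1-\delta)uH\rfloor,\qquad l_2=\lfloor dH\rfloor,\qquad l_3=\lfloor sH\rfloor-l_1-l_2.$$

*Step 1: removing adaptivity.* Give color 1 to the first $l_1$ rounds in $[1,uH]$ whose incumbent scores at least $-\delta$. Give color 2 to the first $l_2$ rounds in $(uH,sH]$ with incumbent 1. Give color 3 to all other rounds.

The color of round $t$ is $\mathcal F_{t-1}$-measurable. We can therefore realize the process from three independent lists of uniform populations, independent of the tables, with each round taking the next unused entry in the list of its color.

Call $i$ *special* if $\mu_i\in[-\delta,0]$ and:

1. it appears in exactly $k_1$, $k_2$ and $0$ of the first $l_1$, $l_2$ and $l_3$ entries of the respective lists;
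2. $\bar X_i(k)-\mu_i<-\delta$ for all $1\le k\le k_1$, and $\bar X_i(k_1)-\mu_i\ge-3\delta$;
3. its next $k_2$ noise terms have average at least $v'=v+6\delta(\alpha_1+\alpha_2)/\alpha_2$.

By (6), a special solution has $\bar X_i(k_1+k_2)>\Delta+\delta$ for large $n$.

*Step 2: many solutions are special.* By Stirling's formula, condition 1 has probability
$$n^{-s+\alpha_1+\alpha_2-\alpha_1\ln\frac{\alpha_1}{(1-\delta)u}-\alpha_2\ln\frac{\alpha_2}{d}+o(1)}.$$
Let $\psi(y)=\sup_\xi\{\xi y-\ln M(\xi)\}$. This function is continuous on the interior of the convex hull of the support of $W$, which contains $0$ and $v$. For small $\delta$, Cramér's theorem [5, Sec. 2.2] gives probability $e^{-k_2\psi(v')+o(L)}$ for condition 3.

Condition 2 has probability at least $e^{-k_1\psi(-2\delta)-o(L)}$. To see this, tilt the noise exponentially to have mean $-2\delta$. A random walk with negative drift stays negative forever with positive probability. Hence, with tilted probability bounded away from zero, all running noise averages are below $-\delta$ and the $k_1$th is within $k_1^{-1/3}$ of $-2\delta$. On this event the likelihood ratio is $e^{-k_1\psi(-2\delta)+o(L)}$.

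Let $V$ count the special solutions. The three conditions are independent. By B3, the resulting lower bound on $\liminf_n\log_nE[V]$ tends, as $\delta\to0$, to
$$1-s+\alpha_1+\alpha_2+\alpha_1\lambda\Delta-\alpha_2\ln\varphi(\lambda)-\alpha_2\big(\lambda v-\ln M(\lambda)\big).$$
By (6) this equals $f(\lambda)>0$. Fix $\delta$ so that $E[V]\ge n^{f(\lambda)/2}$ for large $n$.

Given two solutions, a population contains neither with probability at most $(1-q)^2$, both with probability at most $q^2$, and only a specified one with probability at most $q$. So the probability that both satisfy condition 1 is at most $(1-q)^{-2(k_1+k_2)}=1+o(1)$ times the product of the individual probabilities. Their tables are independent. Thus $\operatorname{Var}V=o(E[V]^2)$, and w.h.p. $V\ge n^{f(\lambda)/2}/2$.

*Step 3: the contradiction.* Call a round *critical* if it explores or if $x(t-1)=1\ne x(t)$. Solution 1 can return only through a draw or an exploration. By Lemma 2.2(c), w.h.p. there are $O(L)$ critical rounds up to $sH$. Hence w.h.p. some special $i\ne x(0)$ is neither drawn nor selected in any of them.

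By Lemma 2.2(e), w.h.p. there are $l_1$ rounds of color 1. Suppose there are also $l_2$ rounds of color 2. Then the draws of $i$ up to $sH$ consist of $k_1$ rounds of color 1 followed by $k_2$ rounds of color 2.

By induction, $i$ is never selected in this period. At its color-1 draws it scores below the incumbent, and at its color-2 draws solution 1 stays because the round is not critical. So $i$ is evaluated only when drawn. At its last draw it scores above $\Delta+\delta$, which w.h.p. exceeds the score of solution 1. That round is then critical, a contradiction. Thus w.h.p. there are fewer than $l_2$ rounds of color 2. ■

*Proof of Theorem 2.1:* All the functions $P_n$ and $\Pi$ are 1-Lipschitz, so pointwise bounds suffice in (i) and (ii). The definition of $G$ gives
$$p\,\Gamma_P(\lambda(p),s)=p-\big(ps-P(s)\big)+\max_{0\le u\le s}\{G(p)u-P(u)\}.\tag{7}$$

(i) Fix $C$ and let $J_n(p)=\max_{0\le s\le C}\{ps-P_n(s)\}$. For $p\in(0,1)$ and $\gamma>0$, we claim that w.h.p.
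$$J_n(p)\le p+J_n(G(p))+2\gamma.\tag{8}$$
Suppose not, and let $s$ attain $J_n(p)$. By (7), $\Gamma_{P_n}(\lambda(p),s)<-2\gamma$, so $s>1+2\gamma$. Since $P_n$ is nondecreasing, $\Gamma_{P_n}(\lambda(p),\cdot)\le-\gamma$ on $[s-\gamma,s]$. On the event of Lemma 2.3,
$$P_n(s)-P_n(s-\gamma)=\gamma-o(1)>p\gamma,$$
which contradicts the choice of $s$. This proves (8).

Iterate (8) $j$ times and use $J_n(G^j(p))\le CG^j(p)$. Taking $\gamma$ small and $j$ large gives $J_n(p)\le K(p)+o_P(1)$. So $P_n(s)\ge ps-K(p)-o_P(1)$ for each $p\in(0,1)$, which proves (i).

(ii) For $s<1$, Lemma 2.4 applies with arbitrarily small $u$ and $d$. Hence $P_n(1)=o_P(1)$.

Now take $p\in(0,1]$, $s=K'(p)$ and $u=K'(G(p))\in(1,s)$. By (1) and its derivative,
$$d_0:=\Pi(s)-\Pi(u)=p(s-1)-G(p)u,\qquad s-1=uG'(p).$$
Consider the convex function $f_0(\lambda)=1-s+ue^{-\lambda\Delta}+d_0\varphi(\lambda)$. It satisfies
$$p'f_0(\lambda(p'))=d_0-(s-1)p'+uG(p').$$
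The right side and its derivative vanish at $p'=p$. Thus $f_0$ has a double zero, and $f_0\ge0$ everywhere. Since $\inf\varphi>0$, Lemma 2.4 applies to every $d>d_0$. Therefore
$$P_n(s)-P_n(u)\le\Pi(s)-\Pi(u)+o_P(1).$$
Add these inequalities for $p,G(p),\dots,G^{j-1}(p)$. As $j\to\infty$, the last endpoint $K'(G^j(p))$ tends to 1. Hence $P_n(s)\le\Pi(s)+o_P(1)$ on $[0,s^*]$. The Lipschitz bound extends this to $s>s^*$.

(iii) Choose $C>s^*$ so large that w.h.p. every solution is drawn at least $2L/\ln(1/\rho(\Delta/2))$ times by round $(C-1)H$. This is possible by Chernoff's bound. By Lemma 2.2(a), solution 1 has the strictly highest score from then on. W.h.p. it is drawn again before $CH$, so there is no mistake after $CH$. Part (ii) gives
$$N_n/H\to C-\Pi(C)=K(1).$$

Since $\Pi'<1$ on $[0,s^*)$, part (ii) also gives $T_n/H\ge s^*-o_P(1)$.

For the reverse bound, fix $s'\in(s^*,C)$. Because $\varphi'(\lambda_0)>0$, both $\lambda(p)$ and $G(p)$ extend smoothly to $p$ slightly above 1, with $G(p)<1$ and (7) still valid. For such $p$ and all $s\ge s'$,
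$$p\,\Gamma_\Pi(\lambda(p),s)\le p-(p-1)s'-K(1)+K(G(p)).$$
By (1), the right side vanishes at $p=1$ and has derivative $s^*-s'<0$ there. It is therefore negative for some $p>1$. By (ii), w.h.p. $\Gamma_{P_n}(\lambda(p),\cdot)$ is below a negative constant on $[s',C]$. Lemma 2.3 now gives $T_n/H\le s'+o_P(1)$. ■

We remark that under B3 the limit does not otherwise depend on the suboptimal values. Part (ii) also quantifies the success probability considered in [3]. If $T$ is an independent uniform round in $[sH,s'H]$, then
$$\Pr\{x(T)=1\}\to\frac{\Pi(s')-\Pi(s)}{s'-s}.$$
The constants are easy to compute. For Gaussian noise with standard deviation $\Delta$, the series give $K(1)\approx1.141$ and $s^*\approx1.286$.

### B. Small-gap setting

We now fix the noise law and let $\Delta\downarrow0$ in the limiting curve. The iteration then has a closed form.

**Theorem 2.2:** As $\Delta\downarrow0$,
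$$\Pi'(u/\Delta)\to\frac1{M(1/u)}\quad\text{for every }u>0,\qquad \Delta K(1)\to\int_0^\infty\Big(1-\frac1{M(1/u)}\Big)du<\infty.$$
For Gaussian noise with variance $\sigma^2$, the limits are $e^{-\sigma^2/(2u^2)}$ and $\sigma\sqrt{\pi/2}$.

*Proof:* Let $\ell(p)\ge0$ solve $M(\ell(p))=1/p$. Fix $p\in(0,1]$ and put $p_j=G^j(p)$. Since $G(p_j)=1/M(\lambda(p_j))$, we have $\lambda(p_j)=\ell(p_{j+1})$. Hence
$$p_j-p_{j+1}=p_j\big(1-e^{-\Delta\ell(p_{j+1})}\big).$$
The inequalities $1/y\le1/(1-e^{-y})\le1+1/y$ give
$$\Delta K(p)=\sum_{j\ge0}\frac{p_j-p_{j+1}}{\ell(p_{j+1})}+O(\Delta).$$
The sum is a lower Riemann sum for the increasing function $1/\ell$ on $(0,p)$. This function is integrable, since $\ell(y)$ has order $\sqrt{1-y}$ near 1.

Fix $\Delta_1>0$ with $\Pr\{W>\Delta_1\}>0$. For $\Delta\le\Delta_1$ the mesh is at most $\Delta\sup_{\lambda\ge0}\lambda e^{\lambda\Delta_1}/M(\lambda)=O(\Delta)$. Dominated convergence yields
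$$\Delta K(p)\to\int_0^p\frac{dy}{\ell(y)}.$$
By convexity, $\Delta K'(p)\to1/\ell(p)$ on $(0,1)$. The limit is an increasing bijection onto $(0,\infty)$ with inverse $u\mapsto1/M(1/u)$. Inverting proves the first assertion, and integrating over level sets proves the second. In the Gaussian case $\ell(y)=\sqrt{2\ln(1/y)}/\sigma$, so the integral is $\sigma\sqrt{\pi/2}$. ■

To interpret the result, take Gaussian noise and let all suboptimal means be 0. Equal allocation needs $(2+o(1))(\sigma/\Delta)^2n\ln n$ evaluations to select the optimum with any fixed probability in $(0,1)$, because the largest of $n-1$ averages of $k$ noise terms is asymptotic to $\sigma\sqrt{2\ln n/k}$. The elitist uses at most $m+1$ evaluations per round. For small $\Delta$, it reaches success frequency $p<1$ after about
$$\frac{\sigma}{\Delta\sqrt{2\ln(1/p)}}\cdot\frac{n\ln n}{m}$$
rounds. Re-evaluating the elitist thus saves a factor of order $\sigma/\Delta$. With $\epsilon_t\equiv0$, its total regret $\Delta N_n$ is about $\sigma\sqrt{\pi/2}\,(n\ln n)/m$, which does not depend on the gap.

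In these statements $n\to\infty$ comes first. They do not make the elitist an optimal selection procedure: for a fixed gap and confidence, procedures that freely choose what to sample need only $O(n)$ evaluations [6], [8].

## III. CONCLUDING REMARKS

Between rounds $H$ and $s^*H$, the elitist is wrong a positive fraction of the time, and those rounds correct the overrated solutions that accumulate while it is right. Our result describes this interval through time averages. We have not proved that $\Pr\{x(\lfloor sH\rfloor)=1\}$ converges for a single $s\in(1,s^*)$. Local mutation, noise correlated across solutions, and the bandit variant of [3] also remain to be analyzed.

## REFERENCES

[1] S. Andradóttir, "Accelerating the convergence of random search methods for discrete stochastic optimization," *ACM Trans. on Modeling and Computer Simulation*, vol. 9, no. 4, pp. 349–380, 1999.

[2] J. Brandt, B. Hammer, T. Kötzing, and J. Sander, "Analysis of search heuristics in the multi-armed bandit setting," in *GECCO Companion*, 2026; arXiv:2604.08109.

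[3] H. S. Chang, "On convergence of evolutionary computation for stochastic combinatorial optimization," ISR Technical Report 2009-16, Univ. of Maryland, 2009.

[4] Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," *ACM Trans. on Modeling and Computer Simulation*, vol. 23, no. 3, art. 16, 2013.

[5] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[6] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

[7] R. D. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," in *Proc. of the 21st Annual Conference on Learning Theory*, 2008, pp. 425–436.

[8] Z. Li, W. Fan, and L. J. Hong, "The (surprising) sample optimality of greedy procedures for large-scale ranking and selection," arXiv:2303.02951, 2023.

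[9] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.
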